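\documentclass[11pt,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newcommand{\gfp}{\operatorname{\sf gfp}}
\newcommand{\cl}{\operatorname{\sf cl}}
\newcommand{\Sol}{\operatorname{\sf Sol}}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\Tie}{\operatorname{Tie}}
\newcommand{\Betw}{\operatorname{Betw}}
\newcommand{\Cycl}{\operatorname{Cycl}}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\Def}{\langle\Gamma\rangle}
\newcommand{\res}{{\upharpoonright}}

\begin{document}

\pagestyle{plain}

\title{A Classification of the Inductive Finitary Level Mapping Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Many semantics for logic programs can be described both by the existence of
an ordinal-valued level mapping and by a fixed point. We ask when a
description of the first kind can be turned into one of the second. Let
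$\Gamma$ be a finite set of satisfiable conditions, each of which compares the
levels of finitely many atoms. We show that, for recursively enumerable
systems of such conditions, the existence of a level mapping is inductive
($\Pi^1_1$) if and only if a recursive ordinal always suffices to bound the
levels, and that this happens if and only if $\Gamma$ is of one of five
explicit types. Every other $\Gamma$ gives a $\Sigma^1_1$-hard problem, which is
$\Sigma^1_2$-complete whenever $\Gamma$ is not Ord-Horn.
\end{abstract}

\section{Introduction}

A level mapping assigns an ordinal to each ground atom of a logic
program. By requiring that the levels of the atoms in each ground clause be
suitably ordered, one defines classes of programs, such as the locally
stratified ones \cite{Prz88}, and classes of models, such as the stable ones
\cite{Fag94}. Hitzler and Wendt \cite{HW05} made this into a general
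method. Starting from the operator which defines a semantics, they read off a
level mapping from the stages of its iteration. The Fitting and the
well-founded semantics then differ only in whether one inequality is strict.

In \cite{Hit05}, Hitzler used the method in the opposite direction. He changed
the inequalities first, and then looked for operators to match. He found them,
and obtained the maxstable and the maximally circular well-founded
semantics. He also suggested that level mappings are more flexible than the
inductive definitions of \cite{DBM01}, and left this claim to further
work. These two points lead to one question: \emph{which requirements on
levels can be replaced by an inductive construction?} The existence of a level
mapping is a $\Sigma^1_2$ statement, whereas inductive definitions yield
$\Pi^1_1$ statements, so there is no general reason why an operator should
exist.

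We answer the question for every finite set $\Gamma$ of finitary
conditions. By this we mean Boolean combinations of comparisons between
finitely many levels. We regard the interpretation as given, so that a program
imposes a recursively enumerable system of such conditions on its atoms. Apart
from two degenerate cases, an inductive construction exists exactly when all
conditions in $\Gamma$ can be built in the same one of the following three
ways.
\begin{enumerate}[(I)]
\item Every requirement says that an atom is not below all of certain other
atoms, and depends only on ties with that same atom.
\item Requirements may depend on arbitrary ties, but they ask only for strict
descent or for further ties.
\item A restricted form of (I) is combined with requirements that certain
ties do not all occur together.
\end{enumerate}
The precise forms are in Definition \ref{def:types}. The same sets $\Gamma$
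are exactly those for which recursive ordinals suffice. For all others the
problem is $\Sigma^1_1$-hard, and outside the Ord-Horn class we show that it
is $\Sigma^1_2$-complete. In the latter situation no nesting of least and
greatest fixed points of arithmetical operators can replace the level mapping,
since such nestings define only $\Delta^1_2$ sets \cite{Lub93}.

The conditions for maxstable models and for local stratification are of type
I, which accounts for their good behaviour. They are also close to the
boundary. Maxstable models require that the head of a clause lie above
\emph{some} body atom from a given list. If we write ``below'' instead, then
nothing changes for finite systems, but the general problem becomes
$\Sigma^1_2$-complete.

Section \ref{sec:prelim} fixes terminology and recalls the two results on
which we rely. Section \ref{sec:pos} constructs the operators, and Section
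\ref{sec:neg} exhibits conditions for which there are none. Section
\ref{sec:main} proves that these cases are exhaustive. Related work and open
questions are discussed in Sections \ref{sec:rel} and \ref{sec:conc}.

\section{Preliminaries and Notation}\label{sec:prelim}

A \emph{level condition} $R(x_1,\dots,x_n)$ is a Boolean combination of
formulas $x_i<x_j$ and $x_i=x_j$. Its truth depends only on the order pattern
of its arguments. We may therefore evaluate it in the ordinals, and also
identify it with the set of rational tuples which satisfy it. Throughout,
$\Gamma$ is a finite set of satisfiable level conditions.

We identify the set $V$ of ground atoms with $\mathbb{N}$. A
\emph{$\Gamma$-system} $\Sigma$ is a set of \emph{constraints}
$R(v_1,\dots,v_n)$ with $R\in\Gamma$ and with $v_i\in V$ not necessarily
distinct. A \emph{solution} is a mapping $l$ from $V$ to the ordinals such
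that $R(l(v_1),\dots,l(v_n))$ holds for each constraint. It is
\emph{recursively bounded} if all its values lie below some recursive
ordinal. By $\Sol(\Gamma)$ we denote the set of indices of solvable
recursively enumerable (r.e.) $\Gamma$-systems. Solvability means that some
well-founded total preorder on $V$ satisfies the constraints, so
$\Sol(\Gamma)$ is $\Sigma^1_2$. Hardness refers to many-one reductions. For
the analytical hierarchy see \cite{Sac90}.

\begin{example}\label{ex:programs}
Let $P$ be a finite normal program and $M$ a supported two-valued
interpretation. By \cite{Hit05}, $M$ is \emph{maxstable} if there is a level
mapping $l$ such that, for each ground clause $A\gets A_1,\dots,A_n,\lnot
B_1,\dots,\lnot B_m$ with $A,B_1,\dots,B_m\notin M$, we have $l(A)>l(A_i)$ for
some $A_i\notin M$. This is a system over finitely many conditions
$x>z_1\vee\dots\vee x>z_j$, where an empty disjunction is written as
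$l(A)>l(A)$. It is r.e.\ if $M$ is recursive. Local stratification and the
conditions (Fii) and (Cii) of \cite{Hit05} give systems in the same way. So do
(Fi) and (Ci) if each atom is the head of boundedly many ground clauses.

Conversely, every r.e.\ $\Gamma$-system comes from a finite program and a
recursive interpretation. Over the numerals, take for each $R\in\Gamma$ the
clause $a(X_1)\gets a(X_2),\dots,a(X_n),e_R(T,X_1,\dots,X_n)$. Let
$e_R(t,v_1,\dots,v_n)$ be true if $R(v_1,\dots,v_n)$ is enumerated within $t$
steps, and in that case require $R$ of the levels of the $a$-atoms.
\end{example}

An \emph{enumeration operator} on $V^k$ is the immediate consequence operator
$D$ of an r.e.\ ground definite program whose atoms are the elements of
$V^k$. Thus $u\in D(U)$ if and only if some clause with head $u$ has its body
in $U$. A \emph{ranking} for $D$ is a mapping $\rho$ from $V^k$ to the
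ordinals such that $u\notin D(\{u'\mid\rho(u')\geq\rho(u)\})$ for all $u$.

\begin{definition}
$\Gamma$ is \emph{inductive} if from each r.e.\ $\Gamma$-system $\Sigma$ one can
compute an enumeration operator $D$ such that $\Sigma$ is solvable if and only
if $\gfp(D)=\emptyset$.
\end{definition}

We next introduce the syntactic forms. The letter $E$ stands for a finite,
possibly empty, conjunction of equations between variables, and $E_x$ for one
of the form $x=y_1\wedge\dots\wedge x=y_m$. For $\bar z=z_1,\dots,z_n$ we
abbreviate
\begin{align*}
x\geq\min\bar z\quad&\text{for}\quad x\geq z_1\vee\dots\vee x\geq z_n,\\
x>\min\bar z\quad&\text{for}\quad x>z_1\vee\dots\vee x>z_n,\\
x\succeq\bar z\quad&\text{for}\quad x>\min\bar z\ \vee\ x=z_1=\dots=z_n.
\end{align*}
For $n=0$ the first two are false and the third is true. For $n=1$ the third
is $x\geq z_1$.

\begin{definition}\label{def:types}
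A set of level conditions is of \emph{constant type} if each member contains
the constant tuples, and of \emph{equational type} if each member is a Boolean
combination of equations. It is of type I, II, or III if each member is
equivalent to a conjunction of formulas from the corresponding row below.
$$
\begin{array}{lll}
\text{Type I:}\quad & E_x\to x\geq\min\bar z. & \\
\text{Type II:}\quad & E\to x>\min\bar z,\qquad & E\to x=z.\\
\text{Type III:}\quad & E_x\to x\succeq\bar z, & \lnot E.
\end{array}
$$
\end{definition}

Both $E_x\to x>\min\bar z$ and $E_x\to x\succeq\bar z$ are of type I. Indeed,
consider
\begin{equation}\label{eq:split}
\Bigl(E_x\wedge\bigwedge_{j\in J}x=z_j\Bigr)\to\bigvee_{j\notin J}x\geq z_j .
\end{equation}
The first formula is the conjunction of (\ref{eq:split}) over all
$J\subseteq\{1,\dots,n\}$, and the second is the conjunction over all proper
subsets $J$. The same splitting shows that $x>\min\bar z\vee x\geq\min\bar w$
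is of type I, and hence so are the conditions from \cite{Hit05} named in
Example \ref{ex:programs}.

Two further classes will occur. A condition is \emph{ll-Horn} if it is a
conjunction of formulas $E\to x>\min\bar z$ and $E\to x\succeq\bar z$. It is
\emph{Ord-Horn} \cite{NB95} if it is a conjunction of formulas $E\to x\geq z$
and $\lnot E$. Ord-Horn conditions are ll-Horn.

If tuples $r$ and $r'$ satisfy an ll-Horn formula, then so does their
\emph{lexicographic combination}, which orders the variables by $r$ and breaks
ties by $r'$. For if the combination satisfies $E$, then so do $r$ and
$r'$. Then either $r$ puts some $z_j$ below $x$, or $r$ is constant on $x,\bar
z$ and the combination orders these variables as $r'$ does.

By $\Def$ we denote the set of conditions which are \emph{definable} from
$\Gamma$, meaning definable over $\mathbb{Q}$ from members of $\Gamma$ and
equations by conjunction and existential quantification. The \emph{mirror
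image} of a condition is obtained by reversing the order. Finally,
\begin{align*}
\Betw(x,y,z)\quad&\text{is}\quad x<y<z\ \vee\ z<y<x,\\
\Cycl(x,y,z)\quad&\text{is}\quad x<y<z\ \vee\ y<z<x\ \vee\ z<x<y,
\end{align*}
and $\Sep(x,y,u,v)$ says that the four arguments are distinct and exactly one
of $u,v$ lies between $x$ and $y$.

\subsection*{Known Results}

The equivalence in the first theorem is the case $M=\emptyset$ of
\cite[Theorem 5]{Hit05}. One lets $\rho(u)$ be the least $\gamma$ with
$u\notin D{\downarrow}(\gamma+1)$. The bound is the closure theorem for
positive arithmetical inductions \cite{Mos74}.

\begin{theorem}\label{theo:rank}
An enumeration operator $D$ has a ranking if and only if
$\gfp(D)=\emptyset$. In this case it has a ranking with values below a
recursive ordinal.
\end{theorem}

Note that $\gfp(D)=\emptyset$ is a $\Pi^1_1$ statement, since it says that no
non-empty $U$ satisfies $U\subseteq D(U)$.

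The second theorem is due to Bodirsky and K\'ara \cite[Theorem 20 and the
proof of Theorem 50]{BK10}. They state case (iii) as preservation by one of
the operations pp and ll or their duals. We have substituted the syntactic
descriptions of these cases from \cite{BCW14} and \cite[Chapter 12]{Bod21}.

\begin{theorem}\label{theo:bk}
For every $\Gamma$ at least one of the following holds.
\begin{enumerate}[(i)]
\item $\Gamma$ is of constant or of equational type.
\item $\Def$ contains $\Betw$, $\Cycl$, or $\Sep$.
\item $\Def$ contains $<$, and either $\Def$ or its mirror image is of type I
or consists of ll-Horn conditions.
\end{enumerate}
\end{theorem}

\section{Inductive Level Conditions}\label{sec:pos}

In this section we split each constraint into formulas as in Definition
\ref{def:types}. We start with a system $\Sigma$ of type I and use the free
sets of \cite{BK10}. A set $F\subseteq Y\subseteq V$ is \emph{free in $Y$} if
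there is no formula $E_x\to x\geq\min\bar z$ in $\Sigma$ such that $x$ and the
atoms of $E_x$ lie in $F$ and all $z_j$ lie in $Y\setminus F$. Three facts
follow at once.
\begin{enumerate}[(F1)]
\item If $l$ is a solution and $Y\neq\emptyset$, then the set of elements of
least level in $Y$ is free in $Y$.
\item If $F$ is free in $Y$ and $Z\subseteq Y$, then $F\cap Z$ is free in $Z$.
\item If $\{w\mid l(w)=\beta\}$ is free in $\{w\mid l(w)\geq\beta\}$ for all
$\beta$, then $l$ is a solution.
\end{enumerate}

\begin{lemma}\label{lem:assemble}
Let $\Sigma$ be of type I and let $r$ map $V$ to the ordinals. Suppose that for
each $v$ we are given a set $F_v\ni v$ which is free in $Y_v=\{w\mid r(w)\geq
r(v)\}$. Then
$$l(w)=\min\{\omega\cdot r(v)+v\mid w\in F_v\}$$
is a solution of $\Sigma$.
\end{lemma}

\begin{proof}
Let $\beta=\omega\cdot r(v)+v$ be a value of $l$, and note that $\beta$
determines $v$. Put $Z=\{w\mid l(w)\geq\beta\}$. For $w\in Z$ we have
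$\omega\cdot r(w)+w\geq l(w)\geq\beta$, so $Z\subseteq Y_v$. The atoms of
level $\beta$ are those in $F_v\cap Z$, and this set is free in $Z$ by
(F2). Now (F3) applies. \qed
\end{proof}

\begin{theorem}\label{theo:easy}
Let $\Gamma$ be of constant type, of equational type, of type I, or of type
II. Then $\Gamma$ is inductive, and every solvable r.e.\ $\Gamma$-system has a
recursively bounded solution.
\end{theorem}

\begin{proof}
Systems of constant type are solved by a constant mapping. By compactness, a
system of equational type has a solution, with values in $\omega$, if all its
finite subsystems are solvable. So let $D(Y)=V$ if some finite subsystem is
unsolvable, and $D(Y)=\emptyset$ otherwise.

(Type I) Let $D(Y)$ be the set of $v\in Y$ which lie in no set that is free in
$Y$. Freeness of $F$ in $Y$ is a set of propositional clauses in the unknowns
``$w\in F$'', one for each formula of $\Sigma$ all of whose atoms lie in
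$Y$. By compactness, $v\in D(Y)$ if and only if $v\in Y$ and finitely many of
these clauses refute ``$v\in F$''. So $D$ is an enumeration operator. If
$\Sigma$ is solvable, then $\gfp(D)=\emptyset$ by (F1). If
$\gfp(D)=\emptyset$, take a ranking $r$ from Theorem \ref{theo:rank}. Then
$v\notin D(Y_v)$ for all $v$, and Lemma \ref{lem:assemble} yields a
recursively bounded solution.

(Type II) Let $\sim$ be the least equivalence relation on $V$ which satisfies
the formulas $E\to x=z$ of $\Sigma$ when $=$ is read as $\sim$. It is r.e., and
every solution is constant on its classes. For each formula $E\to x>\min\bar
z$ of $\Sigma$ whose premise holds for $\sim$, put into $\Sigma'$ all formulas
$x'>\min\bar z'$ with $x'\sim x$ and $z_j'\sim z_j$. Then $\Sigma'$ is an
r.e.\ system of type I, and every solution of $\Sigma$ solves it. Conversely,
let $l$ solve $\Sigma'$, let $v^*$ be the least element of the class of $v$,
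and put $l'(v)=\omega\cdot l(v^*)+v^*$. Then $l'(v)=l'(w)$ if and only if
$v\sim w$, and $l(v^*)>l(w^*)$ implies $l'(v)>l'(w)$. So $l'$ solves $\Sigma$,
and both claims follow from those for type I. \qed
\end{proof}

Type III needs a different idea. A formula $\lnot E$ offers a choice of which
tie to break, and the ties concerned may lie at unrelated levels. For finite
systems one simply breaks every tie that can be broken. For infinite systems
this can create an infinite descent. We will use an operator on tuples of
atoms.

\begin{theorem}\label{theo:three}
Let $\Gamma$ be of type III. Then $\Gamma$ is inductive, and every solvable
r.e.\ $\Gamma$-system has a recursively bounded solution.
\end{theorem}

\begin{proof}
Let $\Sigma_0$ consist of the formulas $E_x\to x\succeq\bar z$ of the given
system $\Sigma$. Freeness will refer to $\Sigma_0$, rewritten by
(\ref{eq:split}). So $F\subseteq Y$ is free in $Y$ if and only if it is closed
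under the following rule: if $x$ and the atoms of $E_x$ lie in $F$, and all
$z_j$ lie in $Y$, then all $z_j$ lie in $F$. Hence for $v\in Y$ there is a
least set $\cl(v,Y)$ which contains $v$ and is free in $Y$. It grows with $Y$,
and membership in it is witnessed by a finite derivation.

We also need notation for the formulas $\lnot E$. A \emph{$k$-family} is a set
$S$ of $k$-tuples $(p_1,\dots,p_k)$ of pairs $p_j=\{a_j,b_j\}$ of atoms, which
is closed under permuting the $k$ components. A mapping \emph{solves $S$} if
it solves $\Sigma_0$ and, for each member of $S$, is non-constant on some
$p_j$. Since $\Gamma$ is finite, we can repeat equations until all formulas
$\lnot E$ have the same number $k\geq1$ of them. The solutions of $\Sigma$ are
then the solutions of an r.e.\ $k$-family.

For $U\subseteq V^k$ and $1\leq j\leq k$, let $U[v_1,\dots,v_{j-1}]$ be the
set of $w$ such that some member of $U$ begins with
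$v_1,\dots,v_{j-1},w$. Let $D_S(U)$ be the set of $(v_1,\dots,v_k)\in U$ for
which there is $(p_1,\dots,p_k)\in S$ with
$$p_j\subseteq\cl\bigl(v_j,U[v_1,\dots,v_{j-1}]\bigr)\qquad\text{for }j=1,\dots,k.$$
If $S$ is r.e., then $D_S$ is an enumeration operator. By Theorem
\ref{theo:rank} it suffices to prove two facts for all $k\geq0$ and all
$k$-families $S$.
\begin{enumerate}[(1)]
\item If $S$ is solvable, then $\gfp(D_S)=\emptyset$.
\item If $D_S$ has a ranking with values below $\alpha$, then $S$ has a
solution with values below $\beta_k$, where $\beta_0=\omega$ and
$\beta_k=\beta_{k-1}^{\,\omega}\cdot\omega\cdot(\alpha+1)$.
\end{enumerate}

(1) Let $l$ solve $S$ and let $U\neq\emptyset$. For $j=1,\dots,k$ in turn,
choose $v_j$ of least level in $U[v_1,\dots,v_{j-1}]$. By (F1), $l$ is
constant on each of the sets $\cl(v_j,U[v_1,\dots,v_{j-1}])$. Hence
$(v_1,\dots,v_k)\in U\setminus D_S(U)$.

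(2) We use induction on $k$. For $k=0$ a ranking exists only if
$S=\emptyset$, and then a constant mapping is a solution. Now let $k\geq1$ and
let $\rho$ be a ranking. For $v\in V$ put
\begin{align*}
r(v)&=\sup\{\rho(v,u)+1\mid u\in V^{k-1}\},\\
Y_v&=\{w\mid r(w)\geq r(v)\},\qquad F_v=\cl(v,Y_v),\\
S_v&=\{(p_2,\dots,p_k)\mid (p_1,\dots,p_k)\in S\text{ for some }p_1\subseteq F_v\}.
\end{align*}
Then $S_v$ is a $(k-1)$-family.

We claim that $u\mapsto\rho(v,u)$ is a ranking for $D_{S_v}$. Fix $u$ and let
$\gamma=\rho(v,u)$. Let $U$ be the set of $k$-tuples of rank at least
$\gamma$, and let $U'=\{u'\mid(v,u')\in U\}$. Each $w\in Y_v$ has $r(w)\geq
r(v)>\gamma$, so it begins a member of $U$. Therefore
$F_v\subseteq\cl(v,U[\,])$. Also $U'[s]=U[v,s]$ for all sequences $s$ of length
less than $k-1$. So $u\in D_{S_v}(U')$ would imply $(v,u)\in D_S(U)$, which is
impossible as $\rho$ is a ranking. This proves the claim. By the induction
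hypothesis, each $S_v$ has a solution $h_v$ with values below $\beta_{k-1}$.

Let $l$ be the solution of $\Sigma_0$ obtained from $r$ and the $F_v$ by Lemma
\ref{lem:assemble}. Let $n(w)$ be the atom $v$ with $l(w)=\omega\cdot
r(v)+v$. Then $w\in F_{n(w)}$, and $l(w)$ determines $n(w)$. Recalling that
atoms are natural numbers, define
$$l^*(w)=\bigl(l(w),h_0(w),h_1(w),\dots,h_{n(w)}(w)\bigr),$$
and order these sequences lexicographically. Sequences with the same first
entry have the same finite length. So the order is a well-order of type at
most $\beta_k$, and we may regard $l^*$ as a level mapping. It remains to show
that $l^*$ solves $S$.

Consider $E_x\to x\succeq\bar z$ in $\Sigma_0$ and assume that $l^*$ satisfies
$E_x$. Then each of $l,h_0,\dots,h_{n(x)}$ satisfies $E_x$, and hence
$x\succeq\bar z$. If all of them are constant on $x,\bar z$, then so is
$l^*$. Otherwise the first one which is not puts some $z_j$ below $x$, and
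then so does $l^*$.

Finally, let $(p_1,\dots,p_k)\in S$ and assume that $l^*$ is constant on each
$p_j$. Then $n$ has a single value $n_j$ on $p_j$. As $S$ is closed under
permutations, we may assume that $v=n_1$ is the least of these values. From
$p_1\subseteq F_v$ we get $(p_2,\dots,p_k)\in S_v$. So $h_v$ is non-constant on
some $p_j$ with $j\geq2$. Since $v\leq n_j$, the mapping $l^*$ is non-constant
on $p_j$ as well, a contradiction. \qed
\end{proof}

\section{Non-Inductive Level Conditions}\label{sec:neg}

Definability was introduced over the rationals. We first check that it can be
used over the ordinals.

\begin{lemma}\label{lem:reduce}
Let $\Delta\subseteq\Def$ be a recursive set of conditions. From an r.e.\
$\Delta$-system $\Sigma$ one can compute an r.e.\ $\Gamma$-system $\Sigma'$
which is solvable if and only if $\Sigma$ is. If $\Sigma'$ has a recursively
bounded solution, then so has $\Sigma$.
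\end{lemma}

\begin{proof}
Definitions can be found by search, since the theory of $(\mathbb{Q},<)$ is
decidable. Replace each constraint by the conjuncts of its definition, with new
atoms for the quantified variables. A solution of the result restricts to a
solution of $\Sigma$. Conversely, if $l$ solves $\Sigma$, then so does
$v\mapsto\omega\cdot(1+l(v))$. This mapping leaves infinitely many ordinals
below, between, and above its values, so the finitely many witnesses for each
constraint can be placed in the required order pattern.

It remains to remove equations. Let $\sim$ be the equivalence relation they
generate. Delete them, and close the other constraints under replacing
occurrences of atoms by equivalent atoms. Old solutions remain solutions. If
$l$ solves the new system, then $v\mapsto l(v^*)$ solves the old one, where
$v^*$ is least in the class of $v$. \qed
\end{proof}

The obstacles to inductiveness are the conditions
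\begin{align*}
\Max(x,y,z)&:\quad x<y\ \vee\ x<z,\\
N_k(u_1,v_1,\dots,u_k,v_k)&:\quad \bigwedge_{i=1}^k u_i\geq v_i\ \wedge\
\bigvee_{i=1}^k u_i>v_i,\\
\Tie(u,v,z)&:\quad u>v\ \vee\ u=v<z.
\end{align*}
Each single $N_k$ is of type III, so only the whole sequence is an obstacle.

We will use the following $\Sigma^1_2$-complete problem. Given a non-empty
recursive tree $T$ of pairs $(s,\sigma)\in2^{<\omega}\times\omega^{<\omega}$
with $|s|=|\sigma|$, decide whether there is $X\in2^\omega$ such that
$T(X)=\{\sigma\mid(X\res|\sigma|,\sigma)\in T\}$ is well-founded.

\begin{proposition}\label{prop:max}
If $\Def$ contains $\Max$, $\Betw$, $\Cycl$, or $\Sep$, then $\Sol(\Gamma)$ is
$\Sigma^1_2$-complete.
\end{proposition}

\begin{proof}
From $\Max$ we can define $<$, and also $x<\max(y,z,z')$, the latter as
$\exists w\,(\Max(x,y,w)\wedge\Max(w,z,z'))$. Given $T$, take atoms $\theta$,
$h_s$ for $s\in2^{<\omega}$, and $a_t$ for $t\in T$, with the constraints
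\begin{gather*}
\theta<h_\emptyset,\qquad h_s<\max(\theta,h_{s0},h_{s1}),\\
h_s<\max(\theta,a_t)\ \text{ for }t=(s,\sigma),\qquad
a_{t'}<\max(\theta,a_t)\ \text{ for each child }t'\text{ of }t.
\end{gather*}
Given a solution, the first line yields $X$ such that all $h_{X\res n}$ lie
above $\theta$. Say that $t=(s,\sigma)$ is \emph{along $X$} if $s$ is an
initial segment of $X$. By the second line, the $a_t$ with $t$ along $X$ lie
above $\theta$ and decrease from parent to child. So $T(X)$ is
well-founded. Conversely, let $T(X)$ be well-founded. Give $\theta$ level $1$
and $h_{X\res n}$ level $2+n$. For $t=(s,\sigma)$ along $X$, give $a_t$ level
$\omega+\gamma$, where $\gamma$ is the rank of $\sigma$ in $T(X)$. Give all
other atoms level $0$. This is a solution, and Lemma \ref{lem:reduce} settles
the case of $\Max$.

Next, $\Max(x,y,z)$ is equivalent to each of
\begin{gather*}
\exists a,b,c\ \bigl(\Betw(a,b,c)\wedge x<b\wedge a<y\wedge c<z\bigr),\\
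\exists a,b,c,d\ \bigl(\Cycl(a,b,c)\wedge\Cycl(c,d,a)\wedge x<a\wedge
x<c\wedge b<y\wedge d<z\bigr).
\end{gather*}
For the second formula, $a<c$ gives $x<a<b<y$, and $c<a$ gives
$x<c<d<z$. Conversely, if $x<y$, take $d<x<a<b<y<c$ with $d<z$, and argue
symmetrically if $x<z$. So $\Sol(\{\Betw,<\})$ and $\Sol(\{\Cycl,<\})$ are
$\Sigma^1_2$-complete, and it remains to remove $<$.

For $\Betw$, add new atoms $c_n$ with $\Betw(c_n,c_{n+1},c_{n+2})$ for all
$n$. Their levels are strictly monotone, hence increasing. Replace $x<y$ by
$\Betw(c_0,c_1,x)$ and $\Betw(c_0,x,y)$, which then imply it. An old solution
$l$ gives a new one if we pass to $\omega+l$ and give $c_n$ level $n$.

For $\Cycl$, add an atom $o$ and replace $x<y$ by $\Cycl(o,x,y)$. For $\Sep$,
start from a $\{\Betw\}$-system, add $o$, and replace $\Betw(x,y,z)$ by
$\Sep(o,y,x,z)$. In both cases an old solution gives a new one if we put $o$
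below all other atoms. Given a new solution, move the levels below that of $o$
above all others, keeping their order. This preserves $\Cycl$, $\Sep$, and
well-foundedness. Now $o$ has the least level, so the old constraints
hold. \qed
\end{proof}

\begin{proposition}\label{prop:nk}
If $\Def$ contains $N_k$ for all $k\geq1$, then $\Sol(\Gamma)$ is
$\Sigma^1_2$-complete.
\end{proposition}

\begin{proof}
The condition $\geq$ is a projection of $N_2$. Given $T$, define a recursive
tree $G$. Its nodes of depth $n$ are the tuples $g=(s,\sigma,s_1,\dots,s_n)$,
where $(s,\sigma)\in T$ has length $n$ and each $s_j$ is a binary string
extending $s\res j$. For $n\geq1$, the parent $g^-$ is obtained by shortening
$s$ and $\sigma$ and deleting $s_n$, and the \emph{label} of $g$ is $s_n$.

The atoms are the nodes of $G$. We require $g^-\geq g$ for all $g$ other than
the root. For each $m$ and each family $(g_s)_{s\in2^m}$ in which $g_s$ has
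label $s$, we require $N_{2^m}$ of the pairs $(g_s^-,g_s)$.

Given a solution, let $Z$ be the set of strings $s$ such that every node with
label $s$ lies strictly below its parent. Then $Z$ has a member of each length
$m$, since otherwise some family $(g_s)_{s\in2^m}$ would violate its
constraint. By K\"onig's lemma there is $X$ such that each $X\res j$ has an
extension $s_j\in Z$. An infinite branch of $T(X)$, together with these $s_j$,
would give a branch of $G$ with strictly decreasing levels. So $T(X)$ is
well-founded.

Conversely, let $T(X)$ be well-founded, and mark the nodes whose label is an
initial segment of $X$. An infinite branch of $G$ determines a branch $(X',f)$
of $T$, and its $j$-th label extends $X'\res j$. If infinitely many of its
nodes were marked, we would have $X'=X$, which is impossible. So we can define
$$l(g)=\sup\{l(g')+1\mid g'\text{ is a marked proper descendant of }g\}$$
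by well-founded recursion. Then $l(g^-)\geq l(g)$, strictly so if $g$ is
marked. Each family $(g_s)_{s\in2^m}$ contains the marked node $g_{X\res m}$,
so $l$ is a solution. \qed
\end{proof}

\begin{proposition}\label{prop:tie}
If $\Def$ contains $\Tie$, then $\Sol(\Gamma)$ is $\Sigma^1_1$-hard, and some
solvable r.e.\ $\Gamma$-system has no recursively bounded solution.
\end{proposition}

\begin{proof}
We can define $u<z$ as $\Tie(u,u,z)$, and $u\geq v$ as $\exists
z\,\Tie(u,v,z)$. Let $T\subseteq\omega^{<\omega}$ be a recursive tree. Let
$T^*$ be the recursive set of those $\tau\in\omega^{<\omega}$ which are
pointwise greater than or equal to some member of $T$ of the same length. For
atoms $p,q$, the system $\Sigma_T(p,q)$ has new atoms $b_\tau$ and
$c_{\tau,n}$, for $\tau\in\omega^{<\omega}$ and $n\in\omega$, and the
constraints
$$q<b_\emptyset,\qquad c_{\tau,n}\geq b_\tau,\qquad
\Tie(c_{\tau,n},c_{\tau,n+1},b_{\tau n}),\qquad b_\tau<p\ \text{ for
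}\tau\notin T^*.$$
We prove two facts.
\begin{enumerate}[(1)]
\item If $T$ is well-founded, then every solution has $l(q)<l(p)$.
\item If $l(p)$ and $l(q)$ are given limit ordinals, and $l(q)<l(p)$ or $T$ is
ill-founded, then $l$ extends to a solution.
\end{enumerate}

(1) For each $\tau$, the levels of the $c_{\tau,n}$ do not increase with $n$,
so they are eventually constant. Hence $l(b_\tau)<l(b_{\tau n})$ for almost
all $n$. So there is $g\in\omega^\omega$ with $l(b_{g\res n})>l(q)$ for all
$n$. If $l(q)\geq l(p)$, then all $g\res n$ lie in $T^*$. The part of $T$
bounded by $g$ is then infinite and finitely branching, so $T$ is ill-founded.

(2) If $l(q)<l(p)$, put $l(b_\tau)=l(q)+1+|\tau|$ for all $\tau$. Otherwise let
$f$ be a branch of $T$. Use the same value if $\tau\geq f\res|\tau|$ pointwise,
and put $l(b_\tau)=|\tau|$ for the remaining $\tau$. In both cases the first
and last constraints hold, and for each $\tau$ there is $n_\tau$ with
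$l(b_\tau)<l(b_{\tau n})$ for all $n\geq n_\tau$. Setting
$l(c_{\tau,n})=l(b_\tau)+\max(n_\tau-n,0)$ completes the solution.

Thus $\Sigma_T(p,p)$ is solvable if and only if $T$ is ill-founded, which
gives $\Sigma^1_1$-hardness. For the second claim, let $<_{\mathcal O}$ be
Kleene's ordering of the ordinal notations. It is $\Pi^1_1$, so there are
uniformly recursive trees $T_{a,b}$ which are well-founded if and only if
$a<_{\mathcal O}b$. Take atoms $d_a$ for $a\in\mathbb{N}$, and the union of all
systems $\Sigma_{T_{a,b}}(d_b,d_a)$. By (2), it has a solution with
$l(d_a)=\omega\cdot(1+|a|)$ if $a$ is a notation for the ordinal $|a|$, and
$l(d_a)=\omega$ otherwise. By (1), every solution has $l(d_a)\geq|a|$ for all
notations $a$. Now apply Lemma \ref{lem:reduce}. \qed
\end{proof}

\section{The Classification}\label{sec:main}

We now show that a set $\Gamma$ which avoids the obstacles of Section
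\ref{sec:neg} is of one of the five types. Up to the main theorem, all tuples
are rational, and we freely replace a tuple by one with the same order
pattern. For sets $L,H$ of variables, $L<H$ means that every variable in $L$
is smaller than every variable in $H$. We write $\exists(R\wedge\dots)$ when
all variables of $R$ are quantified.

\begin{lemma}\label{lem:union}
Suppose that $\Def$ contains $<$ but not $\Max$. If $R\in\Def$ has a tuple with
$L_1<H$ and a tuple with $L_2<H$, then it has a tuple with $L_1\cup L_2<H$.
\end{lemma}

\begin{proof}
Suppose not, so that $H\neq\emptyset$, and let $C(x,y,z)$ be
$$\exists\,(R\wedge x<H\wedge L_1<y\wedge L_2<z).$$
In each tuple of $R$, some variable in $L_1\cup L_2$ is at least as large as
some variable in $H$. So $C$ implies $\Max$. Conversely, let $x<y$ and take a
tuple with $L_2<H$. Move its values from $\min H$ upwards into the interval
$(x,y)$, and its other values below $x$ and $z$. This shows $C(x,y,z)$. The
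case $x<z$ is symmetric. So $C$ is $\Max$, a contradiction. \qed
\end{proof}

\begin{proposition}\label{prop:mirror}
Suppose that $\Def$ contains $<$ but not $\Max$. If the mirror image of
$R\in\Def$ is of type I or is ll-Horn, then $R$ is Ord-Horn.
\end{proposition}

\begin{proof}
$R$ is a conjunction of formulas $\varphi$ of the forms
$$E\to\bigvee_{j=1}^n x\leq z_j,\qquad E\to\bigvee_{j=1}^n x<z_j,\qquad
E\to\bigvee_{j=1}^n x<z_j\ \vee\ x=z_1=\dots=z_n.$$
We show by induction on $n$ that any such $\varphi$ implied by $R$ follows
from Ord-Horn formulas implied by $R$. For $n=0$ the formula is $\lnot E$ or
is true. For $n\geq1$, no tuple of $R\wedge E$ has $\{z_1,\dots,z_n\}<x$. By
Lemma \ref{lem:union} there is $i$ such that no tuple of $R\wedge E$ has
$z_i<x$. So $R$ implies $E\to x\leq z_i$, which settles the first form. For
the other two, let $\varphi'$ result from $\varphi$ by deleting $z_i$ from the
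conclusion and adding $x=z_i$ to $E$. Then $\varphi$ implies $\varphi'$, and
$\varphi$ follows from $\varphi'$ and $E\to x\leq z_i$. The induction
hypothesis applies to $\varphi'$. \qed
\end{proof}

The ll-Horn case splits according to whether the weak inequality is definable.

\begin{proposition}\label{prop:two}
If $\Def$ consists of ll-Horn conditions and does not contain $\leq$, then
$\Gamma$ is of type II.
\end{proposition}

\begin{proof}
Call $R\in\Def$ \emph{critical} for its variable $x$ if $R$ has both constant
and non-constant tuples, and $x$ is not minimal in any non-constant tuple. We
first show that there is no critical condition.

Otherwise, choose $R$ and $x$ such that the set $W$ of variables of $R$ is as
small as possible. Every non-constant tuple of $R$ is injective, for otherwise
we could identify two variables. We claim the following.
\begin{quote}
If $y\in Y\subseteq W$ and $(Y,y)\neq(W,x)$, then $R$ has an injective tuple
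in which $y$ is least among $Y$.
\end{quote}
This is clear for $|Y|=1$. For $2\leq|Y|<|W|$, the projection of $R$ to $Y$ has
constant and non-constant tuples but is not critical for $y$. So it has a
non-constant tuple in which $y$ is minimal, and this comes from an injective
tuple of $R$. For $Y=W$ and $y\neq x$, take an injective tuple in which $x$ is
least among $W\setminus\{y\}$. As $x$ is not least in $W$, the variable $y$
is. This proves the claim.

Let $t$ be an injective tuple in which $x$ is not least. If $t\notin R$, then
$t$ violates a formula $E\to y>\min\bar z$ or $E\to y\succeq\bar z$ implied by
$R$. Then $E$ contains only trivial equations, and $y$ is least among
$Y=\{y,z_1,\dots,z_n\}$ in $t$. The tuple of $R$ which the claim provides for
$(Y,y)$ violates the same formula, which is absurd. So $R$ consists exactly of
the constant tuples and the injective tuples in which $x$ is not least.

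Fix $w\in W\setminus\{x\}$ and form the conjunction, over all $y\neq w$, of $R$
with $x$ and $y$ interchanged. It consists of the constant tuples and the
injective tuples in which $w$ is least. Its projection to $w,x$ is $w\leq x$,
contrary to the hypothesis. So no condition is critical.

Now let $E\to x\succeq\bar z$ be a conjunct of $R\in\Gamma$. In the projection
of $R\wedge E$ to $x,\bar z$, no non-constant tuple has $x$ minimal. So the
projection has no constant tuple or has no non-constant tuple. In the first
case we can replace the conjunct by $E\to x>\min\bar z$, and in the second by
the formulas $E\to x=z_j$. \qed
\end{proof}

If $\leq$ is definable, then the absence of $\Tie$ and of some $N_k$ limits
the influence which a tie can have on other levels.

\begin{lemma}\label{lem:indep}
Suppose that $\Def$ contains $<$ and $\leq$, does not contain $\Tie$, and does
not contain all $N_k$. Let $R\in\Def$ have a tuple with $L<H$, and let $F$ be a
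non-empty set of variables such that one of the following holds.
\begin{enumerate}[(a)]
\item $F\subseteq H$, and $R$ has a tuple which is constant on $F$.
\item $F\subseteq L$, and $R$ has a tuple which is constant on $F$ and has
$F<H$.
\end{enumerate}
Then $R$ has a tuple which is constant on $F$ and has $L<H$.
\end{lemma}

\begin{proof}
Suppose not, and let $C(u,v,p,q)$ be
$$\exists\,(R\wedge v\leq F\leq u\wedge L<p\wedge q<H).$$
Then $C$ implies $u\geq v$. If $u=v$, the witnessing tuple is constant on $F$,
so $L<H$ fails in it and $q<p$. Consequently
\begin{equation}\label{eq:cycle}
\exists p_1,\dots,p_k\ \bigwedge_{i=1}^k C(u_i,v_i,p_i,p_{i+1})
\qquad\text{(indices modulo $k$)}
\end{equation}
implies $N_k(u_1,v_1,\dots,u_k,v_k)$.

(Case a) $C$ holds whenever $q\leq v<u$. To see this, take a tuple with $L<H$,
move its values from $\min H$ upwards into $(v,u)$, and move its other values
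below $v$ and $p$.

Assume first that $C$ has a tuple with $p<u=v$. Then $C$ holds whenever
$q<p<u=v$. Given a tuple of $N_k$ with $u_j>v_j$, choose
$p_{j+1}>p_{j+2}>\dots>p_{j+k}=p_j$, all below every $v_i$. These values
witness (\ref{eq:cycle}). So every $N_k$ is definable, a contradiction.

Hence $C$ and $u=v$ imply $p\geq u$, and so $\exists p,q\,(C(u,v,p,q)\wedge
p<z)$ implies $\Tie(u,v,z)$. The converse holds for $u>v$ by the first
observation. For $u=v<z$, choose $p\in(u,z)$ and a tuple of $R$ which has the
value $u$ on $F$ and lies entirely below $p$, and choose $q$ below that
tuple. So $\Tie$ is definable, again a contradiction.

(Case b) $C$ holds whenever $v<u\leq p$. To see this, take a tuple with $L<H$,
move its values up to $\max L$ into $(v,u)$, and move its other values above
$u$ and $q$. Also $C$ holds whenever $u=v<q<p$. Here we take the tuple from
(b), give $F$ the value $u$, and move all larger values into $(q,p)$. Given a
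tuple of $N_k$ with $u_j>v_j$, choose $p_{j+1}>\dots>p_{j+k}$, this time all
above every $u_i$. These values witness (\ref{eq:cycle}). So every $N_k$ is
definable, a contradiction. \qed
\end{proof}

\begin{proposition}\label{prop:three}
Suppose that $\Def$ consists of ll-Horn conditions, contains $<$ and $\leq$,
contains neither $\Max$ nor $\Tie$, and does not contain all $N_k$. Then
$\Gamma$ is of type III.
\end{proposition}

\begin{proof}
Let $R\in\Gamma$, and let $t$ satisfy all formulas $E_x\to x\succeq\bar z$ and
$\lnot E$ which $R$ implies. We have to show that $t\in R$. Let
$F_1,\dots,F_m$ be the classes of variables with equal value in $t$, in
increasing order, and put $H_j=F_{j+1}\cup\dots\cup F_m$. For
$J\subseteq\{1,\dots,m\}$, let $R_J\in\Def$ consist of the tuples of $R$ which
are constant on each $F_i$ with $i\in J$. No $R_J$ is empty, since otherwise
$R$ would imply a formula $\lnot E$ which $t$ violates.

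We show by induction on $|J|$ that, \emph{for each $j\in J$, the condition
$R_J$ has a tuple with $F_j<H_j$}.

Let $J=\{j\}$. By a separate induction on $|Z|$ we find, for each $Z\subseteq
H_j$, a tuple of $R_J$ with $F_j<Z$. For $Z=\emptyset$ any tuple will
do. Otherwise choose $x\in F_j$, let $E_x$ say that $F_j$ is constant, and let
$\bar z$ list $Z$. As $t$ violates $E_x\to x\succeq\bar z$, so does some $r\in
R$. Then $r\in R_J$, no variable in $Z$ is below $x$ in $r$, and $Z'=\{z\in
Z\mid r(z)=r(x)\}$ is a proper subset of $Z$. Take $r'\in R_J$ with
$F_j<Z'$. The lexicographic combination of $r$ and $r'$ lies in $R_J$ and has
$F_j<Z$.

Now let $|J|\geq2$. We distinguish two cases.

(Case i) There is $i\in J$ with $i>j$. By the induction hypothesis,
$R_{J\setminus\{i\}}$ has a tuple with $F_j<H_j$. It also has a tuple which is
constant on $F_i\subseteq H_j$. Apply Lemma \ref{lem:indep}(a).

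(Case ii) $j=\max J$. Choose $i\in J$ with $i<j$. By Case i, $R_J$ has a tuple
with $F_i<H_i$, and hence with $F_i<H_j$. By the induction hypothesis,
$R_{J\setminus\{i\}}$ has a tuple with $F_j<H_j$. By Lemma \ref{lem:union}, it
has one with $F_i\cup F_j<H_j$. Apply Lemma \ref{lem:indep}(b) to
$R_{J\setminus\{i\}}$, with $F=F_i$, $L=F_i\cup F_j$, and $H=H_j$. This
completes the induction.

If $t\notin R$, then $t$ violates a formula $E\to x>\min\bar z$ or $E\to
x\succeq\bar z$ implied by $R$. Let $x\in F_j$. Then all $z_i$ lie in $F_j\cup
H_j$. A tuple of $R_{\{1,\dots,m\}}$ with $F_j<H_j$ satisfies $E$, and compares
$x$ with each $z_i$ as $t$ does. So it violates the same formula, which is
impossible. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{theo:main}
Let $\Gamma$ be a finite set of satisfiable level conditions. Then the
following are equivalent.
\begin{enumerate}[(i)]
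\item $\Gamma$ is inductive.
\item $\Sol(\Gamma)$ is $\Pi^1_1$.
\item Every solvable r.e.\ $\Gamma$-system has a recursively bounded solution.
\item $\Gamma$ is of constant type, of equational type, or of type I, II, or
III.
\end{enumerate}
It is decidable whether these statements hold. If they hold, and $\Gamma$ is of
neither constant nor equational type, then $\Sol(\Gamma)$ is
$\Pi^1_1$-complete. If they fail, then $\Sol(\Gamma)$ is $\Sigma^1_1$-hard. If
they fail and some member of $\Gamma$ is not Ord-Horn, then $\Sol(\Gamma)$ is
$\Sigma^1_2$-complete.
\end{theorem}

\begin{proof}
By Theorems \ref{theo:easy} and \ref{theo:three}, (iv) implies (i) and
(iii). By the remark after Theorem \ref{theo:rank}, (i) implies (ii). Now
assume that (iv) fails. We distinguish two cases.

(Case 1) $\Sol(\Gamma)$ is $\Sigma^1_2$-complete. Then it is $\Sigma^1_1$-hard,
and (ii) fails. If (iii) held, then a system would be solvable if and only if
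there is an index of a recursive well-order in which the system has a
solution. This is a number quantifier applied to the conjunction of a
$\Pi^1_1$ and a $\Sigma^1_1$ statement. So $\Sol(\Gamma)$ would be $\Pi^1_2$,
which is impossible.

(Case 2) $\Sol(\Gamma)$ is not $\Sigma^1_2$-complete. By Propositions
\ref{prop:max} and \ref{prop:nk}, $\Def$ contains none of $\Max$, $\Betw$,
$\Cycl$, $\Sep$, and does not contain all $N_k$. So case (iii) of Theorem
\ref{theo:bk} applies. Since $\Gamma$ is not of type I, that theorem and
Proposition \ref{prop:mirror} show that $\Def$ consists of ll-Horn
conditions. Since $\Gamma$ is not of type II, Proposition \ref{prop:two} shows
that $\leq$ is definable. Since $\Gamma$ is not of type III, Proposition
\ref{prop:three} shows that $\Tie$ is definable. By Proposition
\ref{prop:tie}, $\Sol(\Gamma)$ is $\Sigma^1_1$-hard, and (ii) and (iii) fail.

We show that in Case 2 all members of $\Gamma$ are Ord-Horn. Let $\Min$ be the
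mirror image of $\Max$. If $\Min$ were definable, then by iteration so would be
$w>\min(z_1,\dots,z_k)$. But
$$\exists w,z_1,\dots,z_k\ \Bigl(w>\min(z_1,\dots,z_k)\wedge
\bigwedge_{i=1}^k\bigl(\Tie(u_i,v_i,z_i)\wedge w\leq u_i\bigr)\Bigr)$$
is equivalent to $N_k$, because $z_i$ can be put below $w$ exactly when
$u_i>v_i$. So $\Min$ is not definable. Proposition \ref{prop:mirror}, applied
to the mirror image of $\Gamma$, now gives the claim, since the Ord-Horn class
is closed under mirror images.

If (i)--(iv) hold and $\Gamma$ is of neither constant nor equational type,
then $<$ is definable by Theorem \ref{theo:bk} and Proposition
\ref{prop:max}. So well-foundedness of recursive trees reduces to
$\Sol(\Gamma)$. Finally, (iv) is decidable. On the variables of each
$R\in\Gamma$ there are only finitely many inequivalent formulas of each type,
and we can test whether those implied by $R$ together imply $R$. \qed
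\end{proof}

\begin{example}
The condition $x>y\vee x>z$, which underlies the maxstable models, gives a
$\Pi^1_1$-complete problem. Its mirror image $\Max$ gives a
$\Sigma^1_2$-complete one.

The condition $u=v\to p>q$ is of type II, and so is inductive. Together with
$\geq$ it defines every $N_k$, by a cycle as in (\ref{eq:cycle}). Admitting weak
inequalities is the step which leads from the Fitting to the well-founded
semantics, and here the same step leads from $\Pi^1_1$ to
$\Sigma^1_2$-completeness.

The condition $x=y<z\vee x=z<y$ is of type I, and so is inductive, although
solvability of its finite systems is NP-complete \cite{BK10}. Finite
$\{\Max\}$-systems, in contrast, can be solved in polynomial time.
\end{example}

\section{Related Work}\label{sec:rel}

The proof scheme of \cite{HW05}, and its extension to selector generated
models by Hitzler and Schwarz \cite{HS05}, lead from a given semantics to a
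level mapping. In the other direction, individual conditions have been
analysed. Blair \cite{Bla82} determined the complexity of greatest fixed
points of definite programs, Cholak and Blair \cite{CB94} showed that local
stratification is $\Pi^1_1$-complete, and Hitzler \cite{Hit05} gave the
operator for maxstable models. All of these concern conditions of type I. We
know of no earlier classification of level conditions over the ordinals.

Finite systems of level conditions are the temporal constraint satisfaction
problems. Bodirsky and K\'ara \cite{BK10} classified their complexity, and
Bodirsky and Rydval \cite{BR23} determined which of them are expressible in
fixed-point logic. Well-foundedness plays no role for finite systems, and both
classifications are invariant under mirror images. Ours is not, and it also
divides the Ord-Horn class, which lies on the tractable side of both. From
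\cite{BK10} we have taken Theorem \ref{theo:bk} and the idea of building a
solution from free sets, of which the type I case of Theorem \ref{theo:easy}
is a transfinite version. Proposition \ref{prop:mirror} is close to
definability results in \cite{BGR22,BJM22}, and we included a proof in the
form needed here. The main new ingredients are Theorem \ref{theo:three}, the
lower bounds of Section \ref{sec:neg}, and the analysis of the ll-Horn case.

When $\Sigma_0$ only says that levels do not increase along the edges of a
forest, Theorem \ref{theo:three} is closely related to the separation of
analytic multiple gaps, studied by Avil\'es and Todor\v{c}evi\'c
\cite{AT15}. The use of $h_0,\dots,h_n$ on the $n$-th level set in our proof
adapts the classical diagonal argument which separates countable orthogonal
families. The passage from $T$ to $T^*$ in Proposition \ref{prop:tie} is a
standard device of recursion theory. A contrast between $\Pi^1_1$ and
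$\Sigma^1_2$-completeness also occurs for Borel constraint satisfaction
\cite{TV21,Tho22}. There the instance is uncountable and the set of values is
finite, and the difficulty comes from requiring a Borel solution.

\section{Conclusions and Further Work}\label{sec:conc}

We have determined which finite sets of finitary level conditions can be
replaced by an inductive construction. Anyone who proposes a semantics by such
conditions can decide from their syntax whether an enumeration operator for
checking them exists, and if it does, Section \ref{sec:pos} supplies it. The
$\Sigma^1_2$-complete cases give a precise sense in which level mappings are
more flexible than inductive definitions, as suggested in \cite{Hit05}.

One question of exact complexity remains open. For Ord-Horn sets which define
$\Tie$ but not all $N_k$, we have shown that $\Sol(\Gamma)$ is
$\Sigma^1_1$-hard. We do not know whether it is $\Sigma^1_2$-complete or can
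be captured by nested fixed points.

Our framework also has two limits. The requirement that \emph{some} ground
clause support an atom is an infinite disjunction when the atom is the head of
infinitely many ground clauses, and it falls under Theorem \ref{theo:main} only
after the supporting clauses have been chosen. Furthermore, we have kept the
interpretation fixed, whereas semantics of the well-founded kind select the
greatest interpretation which admits a level mapping. It would be of interest
to extend the classification in both directions.

\begin{thebibliography}{99}

\bibitem{AT15}
A. Avil\'es and S. Todor\v{c}evi\'c. Finite basis for analytic multiple
gaps. \emph{Publications Math\'ematiques de l'IH\'ES} 121, 2015.

\bibitem{Bla82}
H. A. Blair. The recursion-theoretic complexity of the semantics of predicate
logic as a programming language. \emph{Information and Control} 54, 1982.

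\bibitem{Bod21}
M. Bodirsky. \emph{Complexity of Infinite-Domain Constraint
Satisfaction}. Cambridge University Press, 2021.

\bibitem{BCW14}
M. Bodirsky, H. Chen, and M. Wrona. Tractability of quantified temporal
constraints to the max. \emph{International Journal of Algebra and
Computation} 24(8), 2014.

\bibitem{BGR22}
M. Bodirsky, J. Greiner, and J. Rydval. Tractable combinations of temporal
CSPs. \emph{Logical Methods in Computer Science} 18(2), 2022.

\bibitem{BJM22}
M. Bodirsky, P. Jonsson, B. Martin, A. Mottet, and
\v{Z}. Semani\v{s}inov\'a. Complexity classification transfer for CSPs via
algebraic products. arXiv:2211.03340.

\bibitem{BK10}
M. Bodirsky and J. K\'ara. The complexity of temporal constraint satisfaction
problems. \emph{Journal of the ACM} 57(2), 2010.

\bibitem{BR23}
M. Bodirsky and J. Rydval. On the descriptive complexity of temporal
constraint satisfaction problems. arXiv:2002.09451.

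\bibitem{CB94}
P. Cholak and H. A. Blair. The complexity of local
stratification. \emph{Fundamenta Informaticae} 21(4), 1994.

\bibitem{DBM01}
M. Denecker, M. Bruynooghe, and V. Marek. Logic programming revisited: logic
programs as inductive definitions. \emph{ACM Transactions on Computational
Logic} 2(4), 2001.

\bibitem{Fag94}
F. Fages. Consistency of Clark's completion and existence of stable
models. \emph{Journal of Methods of Logic in Computer Science} 1, 1994.

\bibitem{Hit05}
P. Hitzler. Towards a systematic account of different semantics for logic
programs. arXiv:cs/0502088, 2005.

\bibitem{HS05}
P. Hitzler and S. Schwarz. Towards a unified theory of logic programming
semantics: level mapping characterizations of selector generated
models. arXiv:cs/0511038, 2005.

\bibitem{HW05}
P. Hitzler and M. Wendt. A uniform approach to logic programming
semantics. \emph{Theory and Practice of Logic Programming} 5(1--2), 2005.

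\bibitem{Lub93}
R. S. Lubarsky. $\mu$-definable sets of integers. \emph{Journal of Symbolic
Logic} 58(1), 1993.

\bibitem{Mos74}
Y. N. Moschovakis. \emph{Elementary Induction on Abstract
Structures}. North-Holland, 1974.

\bibitem{NB95}
B. Nebel and H.-J. B\"urckert. Reasoning about temporal relations: a maximal
tractable subclass of Allen's interval algebra. \emph{Journal of the ACM}
42(1), 1995.

\bibitem{Prz88}
T. C. Przymusinski. On the declarative semantics of deductive databases and
logic programs. In J. Minker, editor, \emph{Foundations of Deductive Databases
and Logic Programming}. Morgan Kaufmann, 1988.

\bibitem{Sac90}
G. E. Sacks. \emph{Higher Recursion Theory}. Springer, 1990.

\bibitem{Tho22}
R. Thornton. An algebraic approach to Borel CSPs. arXiv:2203.16712.

\bibitem{TV21}
S. Todor\v{c}evi\'c and Z. Vidny\'anszky. A complexity problem for Borel
graphs. \emph{Inventiones Mathematicae} 226, 2021.

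\end{thebibliography}

\end{document}
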